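\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Short Proofs for Exponential GARCH-It\^o Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two theorems of \citet{kim2021} on the exponential realized GARCH-It\^o (ERGI) model.
The main theorem says that the daily log-integrated volatility of an ERGI process is a realized GARCH term plus a martingale difference.
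When the latter has a finite exponential moment, the theorem also gives the conditional mean of the integrated volatility.
We obtain it by integrating one scalar linear differential equation, in place of an infinite system of integral identities.
The second theorem concerns the quasi-maximum likelihood estimator based on $n$ days with $m$ observations per day.
Under the moment, stability, and non-degeneracy conditions of the original proof, its rate is $n^{-1/2}+m^{-1/4}$, and it is asymptotically normal if $nm^{-1/2}\to0$.
We derive both conclusions from one exact identity for the quasi-likelihood, with no separate consistency proof.
\end{abstract}

\section{Introduction}\label{sec-intro}

Volatility is usually forecast in discrete time and measured in continuous time.
Daily forecasts rest on recursions such as the GARCH model \citep{engle1982,bollerslev1986} and its realized versions \citep{hansen2012,hansen2016}, whereas high-frequency estimators target the integrated volatility of an It\^o process.
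GARCH-It\^o models join the two descriptions by specifying an instantaneous volatility whose daily integrals have GARCH dynamics \citep{kimwang2016,song2021}.
\citet{kim2021} carried this program over to the logarithmic scale with the exponential realized GARCH-It\^o (ERGI) model.
Theorem 1 of that paper identifies the daily dynamics, and Theorem 2 gives the asymptotic behavior of a quasi-maximum likelihood estimator (QMLE).
Recently, \citet{song2026} embedded a network version of the exponential recursion in continuous time.
That work uses a different volatility process and a least squares criterion, so it does not contain these two theorems.

The existing proof of the first theorem integrates the state process against $(n-t)^k/k!$ for every $k\geq0$.
It links the $k$th integral to the next by It\^o's formula and Fubini's theorem, iterates infinitely often, and sums four series, one of which consists of stochastic integrals.
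The same device is used for linear models; see, for example, \citet{song2021} and \citet{shin2021}.
The existing proof of the second theorem follows the usual route for GARCH estimators \citep{straumann2006,francq2013}.
It establishes uniform convergence of the criterion through stochastic equicontinuity \citep{andrews1992}, deduces consistency, and then expands the score, referring to \citet{kimwang2016} for several estimates.

In this paper, we simplify both arguments.
For the first theorem, we observe that the logarithm of the running average of the volatility solves a linear ordinary differential equation within each day.
One integration against $e^{\beta(n-t)}$ then produces the whole decomposition, with all of its constants, and no series appears.
For the second theorem, we observe that two consecutive errors of the fitted recursion control a linear form in the parameter error.
This gives a quadratic lower bound on the entire parameter space in terms of a single $3\times3$ matrix that does not depend on the parameter.
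The rate follows directly.
Beyond elementary stochastic calculus, we use only the ergodic theorem and the martingale central limit theorem.

Several ingredients are borrowed.
The formula for the derivative of the log-average volatility is Lemma 1 of \citet{kim2021}, which we reprove in one line.
The integrating factor is the textbook one, and it is the generating function of the polynomial weights above.
The exact linearization \eqref{eq-u} is the pseudo-linear regression identity of system identification \citep{ljung1977,solo1979}, and our lower bound is a quantitative form of the usual identification argument for GARCH models.
Reading a limit law off a quadratic approximation of the criterion is classical; see \citet{hjort1993} and \citet[Chapter 5]{vaart1998}.
The theorems are Kim's, and our contribution is the shorter route to them.

Section \ref{sec-model} presents the model and the main theorem, and Section \ref{sec-est} presents the estimator and its asymptotic properties.
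We conclude in Section \ref{sec-conclusion} and give the proofs in Section \ref{sec-proof}.

\section{Exponential realized GARCH-It\^o models}\label{sec-model}

Let $B$ and $W$ be standard Brownian motions with respect to a filtration $(\FF_t)$.
For $\beta\in\mathbb{R}$, put
\[
\varrho_1=\frac{e^\beta-1}{\beta},\quad
\varrho_2=\frac{e^\beta-1-\beta}{\beta^2},\quad
\varrho_3=\frac{e^\beta-1-\beta-\beta^2/2}{\beta^3},\quad
\kappa=\varrho_2-2\varrho_3 .
\]
Here and below, such quotients are read as limits when $\beta=0$.
Taylor's formula with integral remainder gives $\varrho_{k+1}=\int_0^1e^{\beta(1-s)}s^k\,ds/k!$ for $k=0,1,2$.
Hence
\begin{equation}\label{eq-weights}
\int_0^1 e^{\beta(1-s)}\,\bigl(1,\ s,\ s(1-s)\bigr)\,ds=(\varrho_1,\ \varrho_2,\ \kappa),
\end{equation}
and in particular $\kappa>0$.

\begin{definition}[\citealp{kim2021}]\label{def-ergi}
Let $\omega,\gamma,\beta,\nu\in\mathbb{R}$ and $\beta^*=(1+\beta\varrho_2)/\kappa$.
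A log-price $X_t$ is an ERGI process if, for $t=n-1+s$ with $n\in\mathbb{N}$ and $0<s\leq1$,
\begin{align}
dX_t&=\mu_t\,dt+\sigma_t\,dB_t+J_t\,d\Lambda_t,\notag\\
\sigma_t^2&=\bar\sigma_t^2\,(1+sb_t),\qquad \bar\sigma_t^2=\frac1s\int_{n-1}^t\sigma_r^2\,dr,\label{eq-sigma}\\
b_t&=b_{n-1}+s\{\omega+(\gamma-1)b_{n-1}\}+\beta\log\bar\sigma_t^2\notag\\
&\qquad-(1-s)(\beta+\beta^*s)\log\sigma_{n-1}^2+\nu(1-s)Z_t^2 .\label{eq-b}
\end{align}
Here $Z_t=W_t-W_{n-1}$, $\mu_t$ is a drift, $J_t$ is a jump size, and $\Lambda_t$ is a Poisson process.
The processes $\sigma_t^2$ and $b_t$ are adapted and continuous, and the arguments of the logarithms are positive.
\end{definition}

Write $IV_n=\int_{n-1}^n\sigma_t^2\,dt$ for the integrated volatility of day $n$, and define
\[
\varrho=\varrho_1+(\gamma-1)\varrho_2,\qquad
\beta^g=\varrho\beta,\qquad
\omega^*=\{(1-\gamma)\varrho_2+\varrho\}\omega+(1-\gamma)\kappa\nu .
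\]
The following is Theorem 1 of \citet{kim2021}.
It is stated there for $|\beta|<1$, a restriction that we do not need.

\begin{theorem}\label{thm-main}
Every ERGI process has the following properties.
\begin{enumerate}
\item[(a)] Let $h_n=\varrho_2\omega+\kappa\nu+\varrho b_{n-1}$ and
\[
D_n=2\nu\int_{n-1}^n\bigl\{(n-t)\beta^{-1}e^{\beta(n-t)}-(e^{\beta(n-t)}-1)\beta^{-2}\bigr\}Z_t\,dW_t .
\]
The $D_n$'s are i.i.d.\ martingale differences, and almost surely
\[
IV_n=\exp(h_n+D_n),\qquad h_n=\omega^*+\gamma h_{n-1}+\beta^g\log IV_{n-1}.
\]
\item[(b)] Suppose that $\zeta=\log\E[\exp(D_1)]$ is finite.
Let $H_n=h_n+\zeta$, $M_n=\exp(D_n-\zeta)$, and $\omega^g=\omega^*+(1-\gamma)\zeta$.
Then, almost surely,
\begin{gather*}
IV_n=\exp(H_n)M_n,\qquad \E[M_n\mid\FF_{n-1}]=1,\qquad \E[IV_n\mid\FF_{n-1}]=\exp(H_n),\\
H_n=\omega^g+\gamma H_{n-1}+\beta^g\log IV_{n-1}.
\end{gather*}
\end{enumerate}
The two recursions hold whenever day $n-1$ belongs to the model, that is, for $n\geq2$ if time starts at $0$.
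\end{theorem}

Thus, $h_n$ is the conditional mean of $\log IV_n$, while $H_n$ is the logarithm of the conditional mean of $IV_n$.

\begin{remark}
The condition $\zeta<\infty$ is tacit in \citet{kim2021}, since $\omega^g$, $H_n$, and $M_n$ are undefined without it.
It is not automatic.
By \eqref{eq-weights} and \eqref{eq-parts} below, $D_1+\kappa\nu=\nu\int_0^1w(s)Z_s^2\,ds$ with $w(s)=(1-s)e^{\beta(1-s)}$.
Jensen's inequality for the density $sw(s)/\kappa$ gives $\E[e^{D_1+\kappa\nu}]\leq\E[e^{\kappa\nu Z_1^2}]$, so $\zeta<\infty$ when $2\kappa\nu<1$.
On the other hand, $\int wZ^2\geq(\int wZ)^2/\int w$, and $\int wZ$ is a non-degenerate Gaussian variable, so $\zeta=\infty$ for large $\nu$.
\end{remark}

\section{Estimation procedure}\label{sec-est}

\subsection{A model setup}

We work in the setting of Theorem \ref{thm-main}(b).
From now on, $\theta=(\omega^g,\gamma,\beta^g)^\top$ is a generic GARCH parameter in a set $\Theta\subset\mathbb{R}^3$, and $\theta_0=(\omega_0^g,\gamma_0,\beta_0^g)^\top$ is its true value.
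For each day $i=1,\ldots,n$, we have a realized volatility estimator $RV_i>0$ of $IV_i$, based on an average of $m$ high-frequency observations per day.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.
The positive constants $c$ and $C$ may change between occurrences, but they do not depend on $\theta$, $n$, $m$, or any summation index.

\subsection{GARCH parameters estimation}

Starting from $\hat H_1(\theta)=\log RV_1$, define
\[
\hat H_i(\theta)=\omega^g+\gamma\hat H_{i-1}(\theta)+\beta^g\log RV_{i-1},\qquad
\hat L(\theta)=-\frac1n\sum_{i=1}^n\Bigl\{\hat H_i(\theta)+RV_i\,e^{-\hat H_i(\theta)}\Bigr\}.
\]
The QMLE $\hat\theta$ is any measurable maximizer of $\hat L$ over $\Theta$.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item[(a)] $\Theta$ is bounded, $|\gamma|\leq\gamma_u<1$ on $\Theta$, $\theta_0$ is an interior point, and $|\gamma_0+\beta_0^g|<1$.
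\item[(b)] $\sup_i\|\log RV_i-\log IV_i\|_4\leq Cm^{-1/4}$.
\item[(c)] $\|H_1\|_4$, $\|M_1\|_2$, $\sup_i\|RV_i\|_4$, and $\sup_i\|e^{-\hat H_i(\theta_0)}\|_4$ are at most $C$.
\item[(d)] $\beta_0^g\neq0$ and $\nu\neq0$.
\end{enumerate}
\end{assumption}

The asymptotic variance is an expectation under the stationary law, which we now describe.
With $\phi=\gamma_0+\beta_0^g$, Theorem \ref{thm-main}(b) gives $H_i=\omega_0^g+\phi H_{i-1}+\beta_0^g\log M_{i-1}$.
Extend $(M_i)$ to an i.i.d.\ sequence indexed by $\mathbb{Z}$, enlarging the probability space if necessary, and let
\begin{gather*}
H_i^\circ=\frac{\omega_0^g}{1-\phi}+\beta_0^g\sum_{k\geq1}\phi^{k-1}\log M_{i-k},\\
x_i=(1,\ H_i^\circ,\ H_i^\circ+\log M_i)^\top,\qquad g_i=\sum_{k\geq1}\gamma_0^{k-1}x_{i-k}.
\end{gather*}
These are the stationary versions of $H_i$, of $(1,H_i,\log IV_i)^\top$, and of the gradient $\partial H_i/\partial\theta$ at $\theta_0$.
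They are in $L^4$, because $\log M_i=D_i-\zeta$ has all moments by \eqref{eq-parts}.
The following is Theorem 2 of \citet{kim2021}.

\begin{theorem}\label{thm-qmle}
Under Assumption \ref{ass}, as $n,m\to\infty$,
\[
|\hat\theta-\theta_0|=O_p(n^{-1/2}+m^{-1/4}).
\]
If also $nm^{-1/2}\to0$, then
\[
\sqrt n\,(\hat\theta-\theta_0)\overset{d}{\to}N(0,AV^{-1}),\qquad A=\E[(1-M_1)^2],\quad V=\E[g_1g_1^\top].
\]
\end{theorem}

\begin{remark}
Assumption \ref{ass}(a)--(c) follows from Assumption 1 of \citet{kim2021}.
That assumption asks for more, including a fourth moment of $M_i$ and exponential moments of the recursions uniformly over $\Theta$.
Assumption \ref{ass}(d) spells out the non-degeneracy used there.
The condition $\beta_0^g\neq0$ corresponds to the lower bound on the third coordinate in Kim's parameter space.
The condition $\nu\neq0$ says that $M_i$ is non-degenerate, which is invoked in Kim's proof but not listed as a hypothesis.
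If either fails, then $H_i^\circ$ is constant, $\omega^g$ and $\gamma$ are not separately identified under the stationary law, and $V$ is singular.
\end{remark}

\section{Conclusions}\label{sec-conclusion}

The ERGI model is non-linear in the volatility, but it is linear in the logarithm of the running average.
Its daily structure therefore comes from one integrating factor, and $\beta^*$ is exactly the value that removes the opening volatility from the solution.
The estimation problem has a similar hidden linearity.
Under Assumption \ref{ass}, it yields the rate of the QMLE without a preliminary consistency argument.

\section{Proofs}\label{sec-proof}

\subsection{Proof of Theorem \ref{thm-main}}

\noindent\textbf{Proof of Theorem \ref{thm-main}.}
Consider (a).
Fix $n$, write $t=n-1+s$, and put
\[
\ell=\log\sigma_{n-1}^2,\qquad y(s)=\log\bar\sigma_t^2-\ell,\qquad Q_s=Z_t^2-s=2\int_{n-1}^tZ_r\,dW_r .
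\]
We have $y(0+)=0$ by continuity, $y(1)=\log IV_n-\ell$, and $y'(s)=(\sigma_t^2/\bar\sigma_t^2-1)/s=b_t$ by \eqref{eq-sigma}.
Thus, \eqref{eq-b} is the linear equation
\begin{equation}\label{eq-ode}
y'-\beta y=b_{n-1}+s\{\omega+(\gamma-1)b_{n-1}+\beta\ell\}+s(1-s)(\nu-\beta^*\ell)+\nu(1-s)Q_s .
\end{equation}
Multiply \eqref{eq-ode} by $e^{\beta(1-s)}$ and integrate over $(0,1)$.
The left side becomes $y(1)$, and the first three terms on the right are evaluated by \eqref{eq-weights}.
For the last term, note that $K(s)=\int_0^{1-s}re^{\beta r}\,dr$ is the expression in braces in $D_n$.
Since $K(1)=Q_0=0$, integration by parts gives
\begin{equation}\label{eq-parts}
\nu\int_0^1(1-s)e^{\beta(1-s)}Q_s\,ds=\nu\int_0^1K(s)\,dQ_s=D_n .
\end{equation}
Therefore, by the definition of $\beta^*$,
\[
\log IV_n=\ell+y(1)=\underbrace{\varrho_2\omega+\kappa\nu+\varrho b_{n-1}}_{=\,h_n}+\underbrace{(1+\beta\varrho_2-\beta^*\kappa)}_{=\,0}\ell+D_n .
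\]
At $s=1$, \eqref{eq-b} reads $b_n-\gamma b_{n-1}=\omega+\beta\log IV_n$, so
\[
h_{n+1}-\gamma h_n=(1-\gamma)(\varrho_2\omega+\kappa\nu)+\varrho(\omega+\beta\log IV_n)=\omega^*+\beta^g\log IV_n .
\]
By \eqref{eq-parts}, $D_n$ has mean zero and is a fixed functional of the increments of $W$ over day $n$.
Hence it is independent of $\FF_{n-1}$, and its law does not depend on $n$.
This proves (a).

For (b), this independence gives $\E[M_n\mid\FF_{n-1}]=1$, and $H_n$ is $\FF_{n-1}$-measurable.
Substituting $h_n=H_n-\zeta$ into (a) gives the remaining claims.
\done

\subsection{Proof of Theorem \ref{thm-qmle}}

We use two standard results for a sequence $\xi_i=f((M_{i+j})_{j\in\mathbb{Z}})$, which is stationary and ergodic.
If $\E|\xi_1|<\infty$, then $n^{-1}\sum_{i=1}^n\xi_i\to\E[\xi_1]$ a.s.\ (the ergodic theorem).
If the $\xi_i$'s are square-integrable martingale differences, then $n^{-1/2}\sum_{i=1}^n\xi_i\overset{d}{\to}N(0,\E[\xi_1\xi_1^\top])$ (\citealp{billingsley1961}, with the Cram\'er--Wold device).

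The sample counterparts of $M_i$, $x_i$, and $g_i$ are, for $i\geq1$,
\[
\hat M_i=RV_i\,e^{-\hat H_i(\theta_0)},\qquad
\hat x_i=(1,\ \hat H_i(\theta_0),\ \log RV_i)^\top,\qquad
\hat g_i(\gamma)=\sum_{k\geq1}\gamma^{k-1}\hat x_{i-k},
\]
where $\hat x_i=0$ for $i\leq0$.
Fix $q$ with $\max(\gamma_u,|\phi|)<q<1$, and put $\epsilon_i=m^{-1/4}+q^i$ and $\bar\epsilon=n^{-1}\sum_{i=1}^n\epsilon_i=O(m^{-1/4}+n^{-1})$.

\begin{lemma}\label{lem}
Under Assumption \ref{ass}, for $i\geq1$, we have $\|\hat x_i\|_4\leq C$ and
\[
\|\hat x_i-x_i\|_4+\|\hat g_i(\gamma_0)-g_i\|_4+\|\hat M_i-M_i\|_{4/3}\leq C\epsilon_i .
\]
Moreover, $\E[x_1x_1^\top]$ and $V$ are positive definite.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem}.}
Let $\eta_i=\log(RV_i/IV_i)$ and $d_i=\hat H_i(\theta_0)-H_i$.
Then $d_1=\eta_1+\log M_1$ and $d_{i+1}=\gamma_0d_i+\beta_0^g\eta_i$, while $H_i-H_i^\circ=\phi^{i-1}(H_1-H_1^\circ)$.
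So $\eta_i$, $d_i$, and $H_i-H_i^\circ$ have $L^4$ norms at most $C\epsilon_i$, which gives both claims about $\hat x_i$.
The bound on $\hat x_i-x_i$ holds trivially for $i\leq0$, and summing it against $|\gamma_0|^{k-1}$ bounds $\hat g_i(\gamma_0)-g_i$.
The bound on $\hat M_i-M_i$ follows from H\"older's inequality, since $|\hat M_i-M_i|\leq(\hat M_i+M_i)|\eta_i-d_i|$ and $\|\hat M_i+M_i\|_2\leq C$ by Assumption \ref{ass}(c).

The variables $H_1^\circ$ and $\log M_1$ are independent, and they have positive variances by Assumption \ref{ass}(d) and It\^o's isometry.
Hence $a^\top x_1=0$ a.s.\ forces $a=0$.
The same holds for $g_1$, by stationarity and $x_1=g_2-\gamma_0g_1$.
\done

\noindent\textbf{Proof of Theorem \ref{thm-qmle}.}
For $\theta\in\Theta$, let $\delta=\theta-\theta_0$ and $u_i=\hat H_i(\theta)-\hat H_i(\theta_0)$.
Subtracting the two recursions gives
\begin{equation}\label{eq-u}
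u_1=0,\qquad u_{i+1}-\gamma u_i=\delta^\top\hat x_i,\qquad\text{and so}\qquad u_i=\delta^\top\hat g_i(\gamma).
\end{equation}
With $\psi(u)=e^{-u}-1+u\geq0$, we obtain the exact identity
\begin{equation}\label{eq-exact}
\hat L(\theta_0)-\hat L(\theta)=\frac1n\sum_{i=1}^n\hat M_i\psi(u_i)-\delta^\top S(\gamma),\qquad
S(\gamma)=\frac1n\sum_{i=1}^n(\hat M_i-1)\hat g_i(\gamma).
\end{equation}

\emph{Convergence rate.}
The coefficient of $\gamma^{k-1}$ in $S(\gamma)$ is $S_k=n^{-1}\sum_{k<i\leq n}(\hat M_i-1)\hat x_{i-k}$.
By Lemma \ref{lem} and H\"older's inequality, removing the hats changes $S_k$ by at most $C\bar\epsilon$ in $L^1$.
The resulting summands $(M_i-1)x_{i-k}$ are orthogonal, with second moment $A\,\E|x_1|^2$.
Thus, $\E|S_k|\leq C(n^{-1/2}+m^{-1/4})$ for all $k$, and
\begin{equation}\label{eq-S}
\sup_{|\gamma|\leq\gamma_u}\{|S(\gamma)|+|S'(\gamma)|\}\leq C\sum_{k\geq1}q^k|S_k|=O_p(n^{-1/2}+m^{-1/4}).
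\end{equation}

By \eqref{eq-u}, one of $|u_i|$ and $|u_{i+1}|$ is at least $|\delta^\top\hat x_i|/2$.
Since $\psi(u)\geq\min(u^2,1)/6$, $|\hat x_i|\geq1$, and $\delta$ is bounded, we get $\psi(u_i)+\psi(u_{i+1})\geq c\,(\delta^\top\hat x_i)^2/|\hat x_i|^2$.
Therefore, for all $\theta\in\Theta$,
\begin{equation}\label{eq-G}
\frac1n\sum_{i=1}^n\hat M_i\psi(u_i)\geq c\,\delta^\top G\delta,\qquad
G=\frac1n\sum_{i=1}^{n-1}\min(\hat M_i,\hat M_{i+1})\frac{\hat x_i\hat x_i^\top}{|\hat x_i|^2}.
\end{equation}
The map $x\mapsto xx^\top/|x|^2$ is bounded and Lipschitz on $\{|x|\geq1\}$, so removing the hats changes $G$ by $O_p(\bar\epsilon)$.
By the ergodic theorem, $G$ converges in probability to $\E[\min(M_1,M_2)\,x_1x_1^\top/|x_1|^2]$, which is positive definite by Lemma \ref{lem}.
At $\theta=\hat\theta$, the left side of \eqref{eq-exact} is non-positive.
Hence, with probability tending to one,
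\[
c\,|\hat\theta-\theta_0|^2\leq|\hat\theta-\theta_0|\sup_{|\gamma|\leq\gamma_u}|S(\gamma)|,
\]
and \eqref{eq-S} gives the rate.

\emph{Asymptotic normality.}
Now $\sqrt n\,\bar\epsilon\to0$.
We evaluate \eqref{eq-exact} at any random $\theta\in\Theta$ for which $v=\sqrt n\,\delta$ is $O_p(1)$.
By \eqref{eq-S}, Lemma \ref{lem}, and the martingale central limit theorem,
\begin{gather*}
\sqrt n\,S(\gamma)=\sqrt n\,S(\gamma_0)+o_p(1)=\Delta_n+o_p(1),\\
\text{where}\quad\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n(M_i-1)g_i\overset{d}{\to}N(0,AV).
\end{gather*}
Let $U_i=\sum_{k\geq1}q^k|\hat x_{i-k}|$, so that $|\hat g_i|+|\hat g_i'|\leq CU_i$ on $[-\gamma_u,\gamma_u]$.
As $\|U_i\|_4\leq C$, we have $\max_{i\leq n}U_i=O_p(n^{1/4})$.
Thus, $\max_{i\leq n}|u_i|=o_p(1)$, and $\psi(u_i)=\{1/2+o_p(1)\}\{\delta^\top\hat g_i(\gamma)\}^2$ uniformly in $i\leq n$.
Furthermore,
\[
\frac1n\sum_{i=1}^n\hat M_i\,\hat g_i(\gamma)\hat g_i(\gamma)^\top=\frac1n\sum_{i=1}^nM_i\,g_ig_i^\top+o_p(1)=V+o_p(1).
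\]
For the first equality, replace $\hat M_i$ by $M_i$, then $\gamma$ by $\gamma_0$, and then $\hat g_i(\gamma_0)$ by $g_i$.
By Lemma \ref{lem} and H\"older's inequality, the three errors are at most
\[
O_p(\bar\epsilon)\max_{i\leq n}U_i^2=O_p(\sqrt n\,\bar\epsilon),\qquad
\frac{C|\delta|}{n}\sum_{i=1}^nM_iU_i^2=O_p(n^{-1/2}),\qquad\text{and}\qquad O_p(\bar\epsilon).
\]
The second equality is the ergodic theorem, since $M_1$ has mean one and is independent of $g_1$.
Consequently, \eqref{eq-exact} becomes
\[
n\{\hat L(\theta_0)-\hat L(\theta)\}=\tfrac12v^\top Vv-v^\top\Delta_n+o_p(1).
\]
Apply this to $\hat v=\sqrt n(\hat\theta-\theta_0)$ and to $v^*=V^{-1}\Delta_n$.
The point $\theta_0+v^*/\sqrt n$ lies in $\Theta$ with probability tending to one, and $\hat\theta$ maximizes $\hat L$.
Subtracting the two expansions therefore gives
\[
\tfrac12(\hat v-v^*)^\top V(\hat v-v^*)\leq o_p(1).
\]
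Hence $\hat v=V^{-1}\Delta_n+o_p(1)\overset{d}{\to}N(0,AV^{-1})$.
\done

\end{document}
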